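# A Short Average Analysis of Backtracking on Model GB

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Li estimated, to within a factor $1+o(1)$, the average number of nodes that backtracking visits when it lists all solutions of a random CSP from Model GB. The arity $k\ge2$, the domain size $d\ge2$, the tightness $0<p<1/d^{k-1}$ and the ratio $r>0$ of constraints to variables are fixed. We give a short, self-contained proof of their estimate for this whole range of parameters. Shifting the level index by $(k-1)/2$ removes the first-order error from the summand, and one application of dominated convergence then evaluates the sum in all three regimes of $r$. Their three main results follow in a few lines each, without case distinctions: the average is exponential in the number of variables, its base strictly decreases with $r$, and the base tends to 1 as $r\to\infty$.

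## 1. Introduction

An instance of a *constraint satisfaction problem* (CSP) has variables $u_1,\dots,u_n$, each with $d$ possible values, and a list of constraints. A *$k$-ary constraint* names $k$ variables and declares some tuples of their values *incompatible*. A partial assignment *violates* the constraint if every tuple that agrees with it is incompatible. It is *consistent* if it violates no constraint. A *solution* is a consistent assignment of all the variables.

All solutions can be listed by calling the following procedure on the empty assignment.

*Algorithm: Backtracking$(a_1,\dots,a_i)$*

1. *If the assignment $u_1=a_1,\dots,u_i=a_i$ is not consistent, return.*
2. *If $i=n$, output the assignment and return.*
3. *Call Backtracking$(a_1,\dots,a_i,a)$ for each value $a$ of $u_{i+1}$.*

Each call is a *node* of the search tree, and $i$ is its *level*. We count the nodes for the distribution introduced by Xu and Li [7].

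**Model GB**

Step 1. *For each of $t=rn$ constraints, independently choose a uniformly random set of $k$ variables.*

Step 2. *For each constraint, independently choose a uniformly random set of $pd^k$ incompatible tuples.*

Throughout, $k\ge2$, $d\ge2$, $r>0$ and $0<p<1/d^{k-1}$ are fixed, $pd^k$ is an integer, and $n\ge k$. Implied constants may depend on $k,d,p,r$. Random $k$-SAT is the case $d=2$, $p=2^{-k}$.

The average cost of backtracking was studied by Brown and Purdom [1] for Boolean formulas and by Purdom [6] for a related CSP model. Xu and Li [7] determined it for Model GB to within a factor $1+o(1)$. They point out that the exponent alone can be found more easily, as in [6]. Monasson [5] later computed such exponents for search with unit propagation.

The sharp estimate takes more work. In [7] the summand is expanded with a first-order correction, which is carried through a logarithm and an exponential. For an interior maximum the sum is then cut into five ranges, and Euler's summation formula is applied to the middle one. A boundary maximum with nonzero slope needs a further expansion. General Laplace theorems for sums have since been proved by Masoero [4] and, for interior extrema, by Helton, Hughes and Schlosser [3]. Their proofs also separate a neighbourhood of the peak from the tails and compare it with a model sum.

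The proof below needs no correction term, no cutting of the sum around its peak and no summation formula. Its tools are classical. Centring a falling factorial is the device behind Fields' expansion of a ratio of gamma functions [2], and rescaling followed by dominated convergence is a textbook treatment of Laplace integrals. The theorems, the exact formula (1) and the function $f$ used below are those of [7]. Our contribution is the shorter derivation, which assumes no result from the cited papers. The separate analysis of the unit clause heuristic in [7] does not concern the size of the search tree and is not treated here.

Section 2 gives the exact average, and Section 3 gives its asymptotic estimate. Section 4 deduces the main results, numbered Theorems 2–4 as in [7]. The one limit that is needed is computed in the appendix.

## 2. Probabilistic analysis of a single node

Fix an assignment of the first $i$ variables, and write $(i)_k=i(i-1)\cdots(i-k+1)$. A constraint with an unassigned variable is not violated, since at least $d$ tuples agree with the assignment and only $pd^k<d$ are incompatible. A random constraint has all its variables assigned with probability $(i)_k/(n)_k$, and it is then violated with probability $p$. The assignment is therefore consistent with probability $g(i)^{rn}$, where

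$$g(i)=1-p\,\frac{(i)_k}{(n)_k}.$$

Every prefix of a consistent assignment is consistent. So the nodes with children are exactly the consistent assignments with $i<n$, and each has $d$ children. The average number of nodes is thus

$$T_{av}(r)=1+\sum_{i=0}^{n-1}d^{\,i+1}g(i)^{rn}.\tag{1}$$

As in [7], we study (1) for every real $r>0$. The effect of rounding $rn$ to an integer is given at the end of the appendix.

## 3. The average size of the search tree

Put

$$f(x)=f_r(x)=x\ln d+r\ln(1-px^k),\qquad F(r)=\max_{0\le x\le1}f(x),\qquad r_0=\frac{(1-p)\ln d}{pk}.$$

**Lemma 1.** *The function $f$ has a unique maximum point $\zeta$ in $[0,1]$. Moreover $\zeta>0$, $F(r)>0$ and $f''(\zeta)<0$. If $r\ge r_0$, then $f'(\zeta)=0$, and $\zeta=1$ exactly when $r=r_0$. If $r<r_0$, then $\zeta=1$ and $f'(1)=(1-r/r_0)\ln d>0$.*

*Proof.* The series $f(x)=x\ln d-r\sum_{j\ge1}p^jx^{kj}/j$ shows that $f(0)=0$, that $f'(0)=\ln d>0$, and that $f''<0$ on $(0,1]$. So the maximum is positive and is attained at a single point $\zeta>0$. Since $f'$ is strictly decreasing, the remaining claims follow from the sign of $f'(1)=\ln d-rpk/(1-p)=(1-r/r_0)\ln d$. ∎

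Let

$$c=\frac{k-1}{2},\qquad w(x)=d^{\,1+c(1-x)}.$$

**Theorem 1.** *For each fixed $r>0$, as $n\to\infty$,*

$$T_{av}(r)=(1+o(1))\,P_n(r)\,e^{nF(r)},$$

*where*

$$P_n(r)=w(\zeta)\times\begin{cases}\sqrt{2\pi n/|f''(\zeta)|}, & r>r_0,\\[3pt] \frac12\sqrt{2\pi n/|f''(1)|}, & r=r_0,\\[3pt] 1/(d^{\,1-r/r_0}-1), & r<r_0.\end{cases}$$

*Proof.* Set $N=n-c$ and $x_i=(i-c)/N$, so that $x_n=1$. The numbers $c-j$ for $0\le j<k$ sum to zero. Hence, uniformly for $k\le i\le n$,

$$\frac{(i)_k}{N^k}=\prod_{j=0}^{k-1}\Bigl(x_i+\frac{c-j}{N}\Bigr)=x_i^k+O(n^{-2}).$$

Divide this by the case $i=n$. Since $1-px_i^k\ge1-p>0$, we get $g(i)=(1-px_i^k)(1+O(n^{-2}))$. Also $i+1=nx_i+1+c(1-x_i)$. Therefore, uniformly in the same range,

$$d^{\,i+1}g(i)^{rn}=(1+O(1/n))\,w(x_i)\,e^{nf(x_i)}.$$

The terms of (1) with $i<k$ contribute $O(1)$, so

$$T_{av}(r)=O(1)+(1+O(1/n))\,S_n\,e^{nF(r)},\qquad S_n=\sum_{i=k}^{n-1}w(x_i)\,e^{-n(F(r)-f(x_i))}.\tag{2}$$

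Lemma 2 in the appendix gives $S_n\sim P_n(r)$. The term $O(1)$ is negligible because $F(r)>0$. ∎

Theorem 1 is the estimate (22) of [7]. There the factor $w(\zeta)$ appears as $\varphi(\zeta)$, where

$$\varphi(x)=d\exp\Bigl(\frac{rpk(k-1)(x^{k-1}-x^k)}{2(1-px^k)}\Bigr)=w(x)\,e^{-c(1-x)f'(x)}.$$

The two factors are equal, since $(1-\zeta)f'(\zeta)=0$ by Lemma 1.

## 4. Main results

**Theorem 2.** *For each fixed $r>0$, the average number of nodes is exponential in $n$. More precisely, $T_{av}(r)^{1/n}\to e^{F(r)}>1$.*

*Proof.* In Theorem 1 the factor $P_n(r)$ is a positive constant times $1$ or $\sqrt n$. By Lemma 1, $F(r)>0$. ∎

The next result says that adding a linear number of constraints makes the average tree exponentially smaller.

**Theorem 3.** *If $0<r_1<r_2$, then $F(r_2)<F(r_1)$ and $T_{av}(r_2)/T_{av}(r_1)\to0$ as $n\to\infty$.*

*Proof.* Let $\zeta>0$ be the maximum point of $f_{r_2}$. Since $\ln(1-p\zeta^k)<0$,

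$$F(r_2)=f_{r_2}(\zeta)<f_{r_1}(\zeta)\le F(r_1).$$

By Theorem 2, the $n$-th root of $T_{av}(r_2)/T_{av}(r_1)$ has a limit smaller than 1. ∎

**Theorem 4.** *The base $e^{F(r)}$ tends to 1 as $r\to\infty$.*

*Proof.* The inequality $\ln(1-z)\le-z$ gives $0<F(r)\le\zeta\ln d-rp\zeta^k$. Hence $\zeta^{k-1}<\ln d/(rp)$, and

$$0<F(r)<\zeta\ln d<\Bigl(\frac{\ln d}{rp}\Bigr)^{1/(k-1)}\ln d\longrightarrow0.\qquad∎$$

A reader who wants only Theorems 2–4 can replace Theorem 1 and the appendix by the usual comparison of a sum with its largest term. Here it gives, for every $n\ge k$,

$$e^{nF(r)}\le T_{av}(r)-1\le n\,d^k e^{nF(r)}.$$

Indeed, with $x=\max(0,i-k+1)/n$ we have $x^k\le(i)_k/(n)_k\le(i/n)^k$. The left inequality and $i+1\le nx+k$ bound each summand in (1) by $d^ke^{nf(x)}$. The right inequality shows that the summand with $i=\lceil n\zeta\rceil-1$ is at least $e^{nf(\zeta)}$.

## 5. Conclusions and future work

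We have recovered the estimate of Xu and Li, with its constant in all three regimes, and their three results on the growth of the search tree. The correction factor in their formula equals $d^{\,1+(k-1)(1-\zeta)/2}$ and comes from a shift of the level index. The three regimes arise from a single limit, whose value is a Gaussian integral, half of one, or a geometric series.

The argument starts from the exact formula (1), which uses the fixed order of the variables and the condition $pd^k<d$. It would be interesting to have an equally short derivation of a $1+o(1)$ estimate for search with unit propagation, whose exponent is given in [5].

## Appendix

**Lemma 2.** *For each fixed $r>0$, the sum $S_n$ in (2) satisfies $S_n\sim P_n(r)$ as $n\to\infty$.*

*Proof.* Let $m=2$ and $a=|f''(\zeta)|/2$ if $r\ge r_0$, and let $m=1$ and $a=f'(1)$ if $r<r_0$. By Lemma 1 and Taylor's theorem,

$$F(r)-f(x)=h(x)\,|x-\zeta|^m,$$

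where $h$ is continuous and positive on $[0,1]$ and $h(\zeta)=a$. Let $b=\min h>0$.

The points $y_i=N^{1/m}(x_i-\zeta)$ have spacing $\Delta=N^{1/m-1}\le1$. Define a step function by

$$\psi_n(y)=w(x_i)\exp\Bigl(-\frac nN\,h(x_i)\,|y_i|^m\Bigr)\qquad\text{for } y_i\le y<y_{i+1},\quad k\le i<n,$$

and $\psi_n=0$ elsewhere. Then $\Delta S_n=\int_{\mathbb R}\psi_n$. On each step $|y_i|^m\ge|y_i|-1\ge|y|-2$, so

$$0\le\psi_n(y)\le w(0)\,e^{-b(|y|-2)}.$$

This bound is integrable and does not depend on $n$.

The steps cover $[y_k,y_n)$. Here $y_k\to-\infty$ because $\zeta>0$, while $y_n\to\infty$ if $\zeta<1$ and $y_n=0$ if $\zeta=1$. For the step containing a fixed $y$ we have $|x_i-\zeta|\le(|y|+1)N^{-1/m}\to0$, so $w(x_i)\to w(\zeta)$ and $(n/N)h(x_i)\to a$. If $m=2$, then $\Delta\to0$ and $y_i\to y$. If $m=1$, then $y_i=i-n=\lfloor y\rfloor$. Dominated convergence gives

$$\frac{\Delta S_n}{w(\zeta)}\longrightarrow\begin{cases}\displaystyle\int_{-\infty}^{\infty}e^{-ay^2}dy=\sqrt{\pi/a}, & r>r_0,\\[10pt] \displaystyle\int_{-\infty}^{0}e^{-ay^2}dy=\tfrac12\sqrt{\pi/a}, & r=r_0,\\[10pt] \displaystyle\int_{-\infty}^{0}e^{a\lfloor y\rfloor}dy=\frac1{e^a-1}, & r<r_0.\end{cases}$$

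In the first two lines $1/\Delta\sim\sqrt n$ and $a=|f''(\zeta)|/2$. In the third, $\Delta=1$ and $e^a=d^{\,1-r/r_0}$. Thus $S_n\sim P_n(r)$. ∎
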